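\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\overline{\mathcal{N}}}
\newcommand{\Pseq}{P_{\mathrm{seq}}}
\newcommand{\Pcau}{P_{\mathrm{causal}}}
\newcommand{\Cseq}{C_{\mathrm{seq}}}

\begin{document}

\title{A sharp one-shot bound for sequential decoding\\of random classical-quantum codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential decoder passes through a codebook once and performs, for each codeword, a yes/no measurement that does not depend on the other codewords. Each ``no'' disturbs the received state, and the known one-shot bounds for such decoders are weaker than those for the pretty-good measurement. We show that, for every finite-dimensional classical-quantum channel and every input distribution, a sequential decoder recovers at least
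\[
D_H^{\varepsilon'}(\rho_{XB}\|\rho_X\otimes\rho_B)-\log_2\frac{1-\varepsilon}{(1-\varepsilon')(\varepsilon-\varepsilon')}
\]
bits from a codebook of independent random codewords, with average error at most $\varepsilon$. This exceeds the best earlier sequential bound by more than two bits, and by an unbounded amount as $\varepsilon'\to\varepsilon$. For each $0\le\varepsilon'<\varepsilon<1$, the subtracted term is the smallest that is valid for all channels and input distributions in this random-coding model. In the same model, allowing the decoder an unlimited memory reduces the error by at most a factor of four, and any success probability reached with such a memory for $2M$ messages is reached without it for $M$ messages.

\medskip
\noindent\textbf{Keywords:} sequential decoding, hypothesis testing relative entropy, non-commutative union bound, one-shot capacity, random coding
\end{abstract}

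\section{Introduction}\label{sec:intro}

The coding theorem of \citet{Hol98} and \citet{SW97} was first proved with the pretty-good measurement, every element of which depends on the entire codebook. Lloyd, Giovannetti, and Maccone later reached the same rate with a receiver that tests one codeword at a time and stops at the first ``yes'' \citep{LGM11,GLM12}. \citet{Sen12} shortened their analysis by means of a non-commutative union bound.

\citet{Wilde13} brought sequential decoding to the one-shot regime. For a classical-quantum channel $W:x\to\rho_x$ and an input distribution $p$, his main theorem gives a sequentially decoded random code with error at most $\varepsilon$ that carries
\begin{equation}\label{eq:form}
D_H^{\varepsilon'}(\rho_{XB}\|\rho_X\otimes\rho_B)-\log_2 f(\varepsilon,\varepsilon')
\end{equation}
bits. Here $\rho_{XB}$ is the joint input-output state, $D_H^{\varepsilon'}$ is the hypothesis testing relative entropy, and $f=1/(\varepsilon^2/4-\varepsilon')$ with $\varepsilon'<\varepsilon^2/4$. \citet{Gao15} then removed the square root from Sen's inequality. \citet[Corollary~8]{OMW19} refined Gao's inequality and obtained $f=4\varepsilon/(\varepsilon-\varepsilon')^2$, the value that \citet{WR12} had derived from the inequality of \citet{HN03}. To our knowledge, this is the best bound of the form \eqref{eq:form} known for sequential decoding.

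More is known for the pretty-good measurement. \citet{BG14} bounded its success probability by a collision relative entropy, and \citet{Cheng23} proved \eqref{eq:form} with $f=1/(\varepsilon-\varepsilon')$. For $n$ channel uses and the usual choice $\varepsilon-\varepsilon'=1/\sqrt n$, this is ahead of the sequential bound by $\frac12\log_2n+O(1)$ bits. Meanwhile, the constant in Gao's inequality is known to be optimal \citep{OV22}. These developments raise three questions:
\begin{enumerate}
\item Can a sequential decoder close this gap?
\item What is the smallest $f(\varepsilon,\varepsilon')$ for which Wilde's random-coding bound holds?
\item How much does the receiver gain by remembering the codewords already rejected?
\end{enumerate}

We answer them for finite alphabets and finite-dimensional outputs, with the error averaged over the message and over a codebook drawn independently from a given distribution $p$.
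\begin{enumerate}
\item A sequential decoder achieves \eqref{eq:form}, for all $0\le\varepsilon'<\varepsilon<1$, with
\begin{equation}\label{eq:best-f}
f(\varepsilon,\varepsilon')=\frac{1-\varepsilon}{(1-\varepsilon')(\varepsilon-\varepsilon')}
\end{equation}
(Theorem~\ref{thm:main}). This is smaller than each of the three values above. The proof rests on a union bound that holds with coefficient one after averaging, once the tests are suitably filtered (Lemma~\ref{lem:union}).

\item For every pair $(\varepsilon,\varepsilon')$, no smaller value is valid for all $W$ and $p$ (Corollary~\ref{cor:optimal}). The converse covers arbitrary quantum instruments, including ones that try to repair the state after a ``no.''

\item For every $W$ and $p$, unlimited memory reduces the error by at most a factor of four. Moreover, a memoryless decoder for $M$ messages does at least as well as any decoder with memory for $2M$ messages (Theorem~\ref{thm:causal}).
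\end{enumerate}
If the decoder is unrestricted, the value \eqref{eq:best-f} can also be deduced from the bound of Beigi and Gohari (Remark~\ref{rem:BG}). What is new is that sequential decoding attains it, and that it is the exact worst-case limit of sequential decoding. Our converses concern the random-coding average for a given $p$. They do not bound the capacity with an optimized codebook or an unrestricted decoder.

Section~\ref{sec:review} fixes the definitions, and Section~\ref{sec:union} proves the union bound. The remaining three sections take up the three questions in turn.

\section{Review}\label{sec:review}

\subsection{Hypothesis testing relative entropy}

Throughout, alphabets are finite and Hilbert spaces are finite-dimensional. A \emph{test} is an operator $Q$ with $0\le Q\le I$. Following \citet{BD10} and \citet{WR12}, let
\begin{equation}
\beta_\varepsilon(\rho,\sigma)\equiv\min\{\Tr\{Q\sigma\}:0\le Q\le I,\ \Tr\{Q\rho\}\ge1-\varepsilon\},\qquad
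D_H^\varepsilon(\rho\|\sigma)\equiv-\log_2\beta_\varepsilon(\rho,\sigma).
\end{equation}
Given $W$ and $p$, put $\rho_{XB}\equiv\sum_xp(x)|x\rangle\langle x|\otimes\rho_x$. We write $\E_x$ or an overline for the average over $x\sim p$. A test $Q_{XB}$ has diagonal blocks $Q_x$ that are tests on $B$, and
\begin{equation}\label{eq:blocks}
\Tr\{Q_{XB}\rho_{XB}\}=\E_x\Tr\{Q_x\rho_x\},\qquad
\Tr\{Q_{XB}(\rho_X\otimes\rho_B)\}=\Tr\{\overline Q\rho_B\}.
\end{equation}

\subsection{Sequential decoders}

A \emph{sequential decoder} for $M$ messages is a family of completely positive, trace non-increasing maps $\cN_{m,x}$ on $B$, indexed by a position $m\le M$ and a letter $x$. The map $\cN_{m,x}$ describes the outcome ``no,'' and $A_{m,x}\equiv I-\cN_{m,x}^\dagger(I)$ is the test for ``yes.'' On a codebook $(x_1,\ldots,x_M)$, the receiver performs the measurements labeled $(1,x_1),(2,x_2),\ldots$ and reports the position of the first ``yes.'' The measurement operator for message $m$ is thus
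\begin{equation}
\Lambda_m=\cN_{1,x_1}^\dagger\circ\cdots\circ\cN_{m-1,x_{m-1}}^\dagger(A_{m,x_m}).
\end{equation}
For example, \citet{Wilde13} measures a test $A$ by applying a Naimark unitary, reading a qubit probe, and undoing the unitary. Once the probe is discarded, his ``no'' map has the Kraus operators
\begin{equation}\label{eq:wilde-kraus}
I-A\qquad\text{and}\qquad\sqrt{A(I-A)}.
\end{equation}

The maps may depend on $W$, $p$, and $M$, but they are fixed before the codewords are drawn independently from $p$. The decoders of \citet{Wilde13} and \citet{OMW19} have this property. Without it the notion would be empty, since any measurement tailored to a fixed codebook can be split into a chain of binary ones.

Averaging $\Lambda_m$ over the other codewords, with $x_m=x$ held fixed, gives
\begin{equation}\label{eq:F}
F_{m,x}\equiv\bN_1^\dagger\circ\cdots\circ\bN_{m-1}^\dagger(A_{m,x}),
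\end{equation}
and the average success probability is $\frac1M\sum_m\E_x\Tr\{F_{m,x}\rho_x\}$. Let $\Pseq(M)$ be its maximum over sequential decoders, and let
\begin{equation}
\Cseq^\varepsilon(W,p)\equiv\log_2\max\{M:\Pseq(M)\ge1-\varepsilon\}.
\end{equation}
Some codebook is at least as good as the average. Hence the $\varepsilon$-one-shot capacity under average error satisfies $C^\varepsilon(W)\ge\Cseq^\varepsilon(W,p)$ for every $p$.

\subsection{Averaging a Kraus operator}

For operators $L_x$ and a fixed $Y\ge0$,
\begin{equation}\label{eq:jensen}
\E_x\,L_x^\dagger YL_x-\overline L^\dagger Y\overline L=\E_x\,(L_x-\overline L)^\dagger Y(L_x-\overline L)\ge0.
\end{equation}
This lets us replace the measurement of a wrong codeword by its mean Kraus operator. The idea of averaging in this way goes back to the error analysis of \citet{GLM12}.

\section{A union bound for filtered tests}\label{sec:union}

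The following operator inequality is our main tool. The decoder in it depends only on the tests, $p$, $M$, and $h$.

\begin{lemma}\label{lem:union}
Let $\{Q_x\}$ be tests, let $p$ be a distribution, let $M\ge1$, and let $1/M\le h\le1$. There is a sequential decoder for $M$ messages such that, for every $x$,
\begin{equation}\label{eq:union}
\frac1M\sum_{m=1}^MF_{m,x}\ \ge\ h(2-h)\,Q_x-h^2(M-1)\,\overline Q.
\end{equation}
In particular, for $h=1$,
\begin{equation}\label{eq:union-one}
I-\frac1M\sum_{m=1}^MF_{m,x}\ \le\ (I-Q_x)+(M-1)\,\overline Q.
\end{equation}
\end{lemma}

We build the decoder backwards from its last step, as in classical optimal stopping. For projective tests, each added step has the single ``no'' operator $I-SQ_xS$, where the filter $S$ is a function of $\overline Q$. Softening measurements to limit their disturbance is a familiar device; see, for instance, \citet{WB22}. Here the strength has to be tuned separately on each eigenspace of $\overline Q$. The next lemma does this for an eigenvalue $b$.

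\begin{lemma}\label{lem:scalar}
Let $N\ge2$ be an integer, let $1/(N+1)\le h\le1$ and $0\le b\le1$, and put $k\equiv1-(1-h)/N$. There is $\xi>0$ with $h\xi^2<2$ such that, with $\zeta\equiv(1-hb\xi^2)/k$, the numbers
\begin{align}
f_1&\equiv4-3h-\frac{(2-h)^2}{2-h\xi^2},\\
f_2&\equiv4-3h-(2-h)\xi+N(2k-h)(1-\zeta),\\
f_3&\equiv Nhb\,[N+1-(N-1)\zeta^2]
\end{align}
satisfy $f_1\ge0$, $f_3\ge0$, and $f_2^2\le f_1f_3$.
\end{lemma}

\begin{proof}
Put $c\equiv h/(2-h)\in[1/(2N+1),1]$ and $\nu\equiv(N-1)/N\ge1/2$. The function $Nhb(1-ct)^2-(1-h+kt)$ is non-negative at $t=-(1-h)/k$ and negative at $t=1/c$. Choose a zero $t\in[-(1-h)/k,\,1/c)$ and set
\begin{equation}
\xi\equiv1-ct>0,\qquad g\equiv Nhb\xi^2=1-h+kt\ge0.
\end{equation}
Then $\zeta=1-t/N$, and substitution gives
\begin{equation}
f_2=2g,\qquad f_3=\frac{2gq}{\xi^2},\qquad\text{where}\quad
q\equiv\frac{N+1-(N-1)\zeta^2}2=1+\nu t-\frac{\nu t^2}{2N}.
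\end{equation}

We first check that $q>0$. If $t<0$ then $\zeta>1$, and if $t\ge0$ then $hb\xi^2\le1$, so $\zeta\ge0$ in both cases. Also $\zeta\le1/k\le(N+1)/N$. Hence $(N-1)\zeta^2<N+1$.

Next, $c\xi^2\le1$. This is clear for $t\ge0$. For $t<0$, the bound $k\ge(1+h)/2$ gives
\begin{equation}
\xi-1\le2c\,\frac{1-h}{1+h}=\frac{2c(1-c)}{1+3c}\le\frac{1-c}2,
\end{equation}
so that $c\xi^2\le((c+2\xi)/3)^3\le1$ by the arithmetic-geometric mean inequality. Therefore
\begin{equation}
u\equiv1+c(1-\xi^2)\ge c>0,\qquad2-h\xi^2=(2-h)u>0.
\end{equation}

It now suffices to prove $f_1q\ge2g\xi^2$, because this gives both $f_1\ge0$ and $f_1f_3\ge4g^2$. Define
\begin{equation}
r\equiv2-c-\frac1u,\quad s\equiv1-c+\frac cu,\quad
J_1\equiv c(1+\xi)s-\frac r{2N},\quad J_2\equiv1+2\xi-\frac{c^2(1+\xi)^2}u.
\end{equation}
Using $h=2c/(1+c)$ and $1-\xi^2=ct(1+\xi)$, one obtains the four identities
\begin{align}
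f_1&=(2-h)r,&2g&=(2-h)[(1-c)(1+\nu t)+2ct],\\
r-(1-c)\xi^2&=ct(1+\xi)s,&(1+\xi)s-2\xi^2&=ctJ_2.
\end{align}
Together they give
\begin{equation}\label{eq:factor}
\frac{f_1q-2g\xi^2}{2-h}=(1+\nu t)\,ct(1+\xi)s-2ct\xi^2-\frac{\nu t^2r}{2N}=t^2\,(\nu J_1+c^2J_2).
\end{equation}

Suppose $t<0$. Then $\xi>1$ and $c\le u<1$, so $s\ge1$ and $r\le1-c$. Since $1/(2N)\le2c$,
\begin{align}
J_1&\ge2c-2c(1-c)=2c^2,\\
J_2&\ge1+2\xi-c(1+\xi)^2=(1-c)(1+2\xi)-c\xi^2\ge-1.
\end{align}
As $\nu\ge1/2$, the right side of \eqref{eq:factor} is non-negative.

Suppose $t\ge0$. Then $0<\xi\le1$, $u\ge1$, and $r\ge0$. From $Nh\xi^2\ge g\ge1-h$ we get $(1-c)/(2N)\le c\xi^2$, and hence $1/(2N)\le c(1+\xi)$. Thus
\begin{equation}
J_1\ge c(1+\xi)(s-r)=c^2(1+\xi)\xi^2/u.
\end{equation}
Using $c\le1$ and $u\ge c^2(2-\xi^2)$, we conclude that
\begin{align}
\frac u{c^2}(\nu J_1+c^2J_2)&\ge\tfrac12(1+\xi)\xi^2+(1+2\xi)u-c^2(1+\xi)^2\\
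&\ge c^2\left(1+2\xi-\tfrac32\xi^2-\tfrac32\xi^3\right)\ge0.
\end{align}
So \eqref{eq:factor} is non-negative in this case as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
We may assume that every $Q_x$ is a projector. Indeed, $Q_x=\int_0^1Q_{x,\lambda}\,d\lambda$, where $Q_{x,\lambda}$ is the spectral projector of $Q_x$ for $(\lambda,1]$. These projectors are piecewise constant in $\lambda$, so the pairs $(x,\lambda)$ with $\lambda$ uniform form, in effect, a finite alphabet. Given a decoder for that alphabet, put $\cN_{m,x}\equiv\int_0^1\cN_{m,(x,\lambda)}\,d\lambda$. This leaves $\bN_m$ and $\overline Q$ unchanged, and \eqref{eq:union} follows by integrating over $\lambda$.

For $M=1$, always answer ``yes.'' For $M=2$, put $\gamma\equiv\min\{1,2h^2\}$, measure $\gamma Q_x$ at the first step, and always answer ``yes'' at the second. Then
\begin{equation}
F_{1,x}+F_{2,x}=\gamma Q_x+I-\gamma\overline Q\ge(1+\gamma)Q_x-2h^2\overline Q,
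\end{equation}
and $1+\gamma\ge2h(2-h)$ for both possible values of $\gamma$.

Now let $M=N+1$ with $N\ge2$, and let $k$ be as in Lemma~\ref{lem:scalar}. The number $h/k=Nh/(N-1+h)$ lies in $[1/N,1]$. By induction, there is a decoder for $N$ messages whose operators \eqref{eq:F} have a sum $Y_x\ge0$ with
\begin{equation}\label{eq:hyp}
Y_x\ge\frac{Nh}{k^2}\left[(2k-h)Q_x-h(N-1)\overline Q\right].
\end{equation}
We use it at positions $2,\ldots,N+1$.

To define the first step, apply Lemma~\ref{lem:scalar} to each eigenvalue $b$ of $\overline Q$. Let $\Xi,Z,H_1,H_2,H_3$ be the functions of $\overline Q$ whose eigenvalues are the resulting $\xi,\zeta,f_1,f_2,f_3$. Since $h\Xi^2<2I$, the operator
\begin{equation}
L_x\equiv I-h\,\Xi Q_x\Xi
\end{equation}
is a Hermitian contraction. Take $\cN_{1,x}(\cdot)\equiv L_x(\cdot)L_x$. Then
\begin{equation}
A_{1,x}=h\,\Xi Q_x(2I-h\Xi^2)Q_x\Xi,\qquad\overline L=I-h\Xi^2\overline Q=kZ.
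\end{equation}
By \eqref{eq:jensen} and \eqref{eq:hyp},
\begin{equation}\label{eq:step}
\sum_{m=1}^{N+1}F_{m,x}=A_{1,x}+\bN_1^\dagger(Y_x)\ge A_{1,x}+Nh(2k-h)ZQ_xZ-N(N-1)h^2Z^2\overline Q.
\end{equation}

Fix a vector $\psi$ and put $\chi\equiv Q_x\psi$. For $T>0$, completing the square gives $\langle z|T|z\rangle\ge2\re\langle w|z\rangle-\langle w|T^{-1}|w\rangle$. Apply this with $(T,z,w)=(2I-h\Xi^2,\,Q_x\Xi\psi,\,(2-h)\chi)$ and with $(T,z,w)=(I,\,Q_xZ\psi,\,\chi)$. Since $Q_x\chi=\chi$, we obtain
\begin{align}
\tfrac1h\langle\psi|A_{1,x}|\psi\rangle&\ge2(2-h)\re\langle\chi|\Xi|\psi\rangle-(2-h)^2\langle\chi|(2I-h\Xi^2)^{-1}|\chi\rangle,\\
\langle\psi|ZQ_xZ|\psi\rangle&\ge2\re\langle\chi|Z|\psi\rangle-\langle\chi|\chi\rangle.
\end{align}
We also have the equality $\langle\psi|Q_x|\psi\rangle=2\re\langle\chi|\psi\rangle-\langle\chi|\chi\rangle$. Combine these three relations with \eqref{eq:step}, noting that $2k-h\ge0$ and $(N+1)(2-h)-N(2k-h)=4-3h$. The result is
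\begin{multline}
\frac1h\Big\langle\psi\Big|\sum_{m=1}^{N+1}F_{m,x}-(N+1)\left[h(2-h)Q_x-h^2N\overline Q\right]\Big|\psi\Big\rangle\\
\ge\langle\chi|H_1|\chi\rangle-2\re\langle\chi|H_2|\psi\rangle+\langle\psi|H_3|\psi\rangle.
\end{multline}
In an eigenbasis of $\overline Q$, the right side is a sum of terms $f_1|\chi_i|^2-2f_2\re(\chi_i^*\psi_i)+f_3|\psi_i|^2$. Each is non-negative by Lemma~\ref{lem:scalar}, which completes the induction.
\end{proof}

\section{An improved one-shot bound for sequential decoding}\label{sec:main}

We obtain the coding theorem by applying Lemma~\ref{lem:union} to an optimal hypothesis test and choosing the best $h$.

\begin{theorem}\label{thm:main}
Let $W:x\to\rho_x$ be a classical-quantum channel, let $p$ be an input distribution, and let $0\le\varepsilon'<1$. For every $M\ge1$,
\begin{equation}\label{eq:success}
\Pseq(M)\ge\frac{(1-\varepsilon')^2}{1-\varepsilon'+(M-1)\,\beta_{\varepsilon'}(\rho_{XB},\rho_X\otimes\rho_B)}.
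\end{equation}
Consequently, for every $\varepsilon\in(\varepsilon',1)$,
\begin{equation}\label{eq:capacity}
C^\varepsilon(W)\ge\Cseq^\varepsilon(W,p)\ge D_H^{\varepsilon'}(\rho_{XB}\|\rho_X\otimes\rho_B)-\log_2\frac{1-\varepsilon}{(1-\varepsilon')(\varepsilon-\varepsilon')}.
\end{equation}
\end{theorem}

\begin{proof}
Write $a\equiv1-\varepsilon'$ and $\beta\equiv\beta_{\varepsilon'}(\rho_{XB},\rho_X\otimes\rho_B)$. We have $\beta>0$, because the support of $\rho_{XB}$ lies in that of $\rho_X\otimes\rho_B$. We also have $\beta\le a$, because the test $aI$ is feasible. Thus
\begin{equation}
h\equiv\frac a{a+(M-1)\beta}\in[1/M,1].
\end{equation}
Apply Lemma~\ref{lem:union} to the blocks $Q_x$ of an optimal test. Take the trace of \eqref{eq:union} against $\rho_x$, average over $x$, and use \eqref{eq:blocks}. This gives
\begin{equation}
\Pseq(M)\ge2ha-h^2[a+(M-1)\beta]=\frac{a^2}{a+(M-1)\beta},
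\end{equation}
which is \eqref{eq:success}. The right side is at least $1-\varepsilon$ whenever
\begin{equation}
M-1\le M_0\equiv\frac{a(\varepsilon-\varepsilon')}{(1-\varepsilon)\beta}.
\end{equation}
The choice $M=1+\lfloor M_0\rfloor\ge M_0$ proves \eqref{eq:capacity}.
\end{proof}

\begin{remark}
The gain over \citet{OMW19} is
\[
\log_2\frac{4\varepsilon(1-\varepsilon')}{(\varepsilon-\varepsilon')(1-\varepsilon)}>2
\]
bits. For fixed $\varepsilon$ and $\varepsilon-\varepsilon'=1/\sqrt n$, it equals $\frac12\log_2n+O(1)$.
\end{remark}

\begin{remark}\label{rem:BG}
\citet[Theorem~4]{BG14} show that the pretty-good measurement succeeds with average probability at least $\Tr\{(\Sigma^{-1/4}\rho_{XB}\Sigma^{-1/4})^2\}$, where $\Sigma=\rho_{XB}+(M-1)\rho_X\otimes\rho_B$. Data processing under the optimal test bounds this from below by the right side of \eqref{eq:success}. So the outer inequality in \eqref{eq:capacity}, with no restriction on the decoder, is implicit in their work.
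\end{remark}

\begin{remark}
The same proof applies to position-based entanglement-assisted coding \citep{AJW19}. There the receiver holds $B$ and reference systems $R_1,\ldots,R_M$. For message $m$, the pair $R_mB$ is in a state $\rho_{RB}$ and the other references are independently in the state $\rho_R$. Replace $Q_x$ by a test $Q_{RB}$, and $\E_x$ by the map $Y\mapsto\Tr_R\{(\rho_R\otimes I)Y\}$. This map is unital and completely positive, and it commutes with multiplication by operators that act trivially on $R$. These are the only properties of the average used in \eqref{eq:jensen} and Lemma~\ref{lem:union}. Hence \eqref{eq:success} holds with $R$ in place of $X$, for a decoder whose $m$th step acts on $R_mB$ alone.
\end{remark}

\section{Optimality of the bound}\label{sec:optimal}

We now exhibit channels for which \eqref{eq:success} is tight, up to $1/M$ and a term that vanishes with growing dimension. This remains so if the decoder has a small \emph{memory}. By this we mean a system $E$, prepared in a fixed state, such that the maps $\cN_{m,x}$ act on $BE$.

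Let $0<a\le1$ and $0<b<1$, and let $d\ge2$ be an integer such that $bd$ is an integer. Fix a projector $P$ of rank $bd$ on $\mathbb C^d$. Let $\{p(x),U_x\}$ be a finite ensemble of unitaries with the same second moments as Haar measure; such an ensemble exists by Carath\'eodory's theorem. Define
\begin{equation}\label{eq:channel}
P_x\equiv U_xPU_x^\dagger,\qquad\tau_x\equiv\frac{P_x}{bd},\qquad
\rho_x\equiv a\,\tau_x\oplus(1-a)\,|{\perp}\rangle\langle{\perp}|,
\end{equation}
where $|{\perp}\rangle$ is an erasure flag. The average of $\tau_x$ is $\pi\equiv I/d$. The tests $P_x$ show that $\beta_{1-a}\le ab$, and the inequality $\rho_x\le\rho_B/b$ shows the reverse. Thus
\begin{equation}\label{eq:beta-ab}
\beta_{1-a}(\rho_{XB},\rho_X\otimes\rho_B)=ab,
\end{equation}
and \eqref{eq:success} guarantees the success probability $a/(1+(M-1)b)$.

\begin{theorem}\label{thm:converse}
For the channel and input distribution in \eqref{eq:channel}, every sequential decoder for $M$ messages with a memory of dimension at most $\sqrt d$ has average success probability at most
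\begin{equation}\label{eq:converse}
\frac a{1+(M-1)b}+\frac1M+\frac{6M}b\,d^{-1/20}.
\end{equation}
\end{theorem}

\begin{proof}
Given an erasure, the success probability is at most $1/M$. It therefore suffices to prove \eqref{eq:converse}, with $a$ replaced by $1$, when the received state is $\tau_{x_m}$. We split the averaged evolution into Kraus operators of small and of large weight. The first kind carries almost no information about the codeword, and the second kind loses weight whenever information is extracted. Put $\delta\equiv d^{-3/5}$ and $\eta\equiv d^{-1/20}$.

We need a second-moment estimate of the kind used in decoupling \citep{DBWR14}. Conjugation by unitaries acts irreducibly on traceless matrices. So the covariance of $P_x-bI$, viewed as a Hilbert--Schmidt vector, is the projector onto the traceless matrices times $db(1-b)/(d^2-1)\le1/d$. Hence, for every linear map $\Theta$ with scalar or matrix values,
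\begin{equation}\label{eq:moment}
\E_x\|\Theta(P_x-bI)\|_2^2\le\frac1d\sum_{\mu,\mu'=1}^d\|\Theta(|\mu\rangle\langle\mu'|)\|_2^2.
\end{equation}

\emph{The splitting.} Equip the operators from $\mathbb C^d$ to $BE$ with the inner product $\langle G,J\rangle\equiv\Tr\{G^\dagger J\}/d$, and write $\|\cdot\|$ for its norm. Let $\Gamma_1$ be the channel that embeds $\mathbb C^d$ in $B$ and appends the memory. Given $\Gamma_m$, diagonalize the Choi operator of $\bN_m\circ\Gamma_m$ to write
\begin{equation}\label{eq:kraus}
\bN_m\circ\Gamma_m=\sum_i\omega_i\,G_i(\cdot)G_i^\dagger,\qquad\omega_i>0,\quad\langle G_i,G_j\rangle=\delta_{ij}.
\end{equation}
This map does not increase the trace, so $\sum_i\omega_i\le1$ and $\|G_i\|_\infty^2\le1/\omega_i$. Call $i$ \emph{large} if $\omega_i\ge\delta$. Let $\Gamma_{m+1}$ be the sum of the large terms in \eqref{eq:kraus}, and let $\Theta_m$ be the sum of the others. Define
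\begin{equation}
\kappa_m\equiv\sqrt{\Tr\{\Gamma_m(\pi)\}},\qquad g_m\equiv\E_x\Tr\{A_{m,x}\Gamma_m(\tau_x)\}.
\end{equation}
Then $\kappa_1=1$ and $0\le g_m\le\kappa_m^2\le1$.

\emph{The small terms.} For $\Theta=\Theta_m$, the sum in \eqref{eq:moment} equals $d^2\sum_{i:\,\omega_i<\delta}\omega_i^2\le d^2\delta$. Since $\dim BE\le2d^{3/2}$,
\begin{equation}\label{eq:small}
\E_x\|\Theta_m(\tau_x-\pi)\|_1\le\left(2d^{3/2}\cdot\frac\delta{b^2d}\right)^{1/2}\le\frac{2\eta}b.
\end{equation}
Let $\Phi_m\equiv\bN_{m-1}\circ\cdots\circ\bN_1\circ\Gamma_1$. By induction,
\begin{equation}
\Phi_m=\Gamma_m+\sum_{j<m}\bN_{m-1}\circ\cdots\circ\bN_{j+1}\circ\Theta_j.
\end{equation}
The maps $\bN_j$ contract the trace norm. Writing $\tau_x=\pi+(\tau_x-\pi)$ and using \eqref{eq:small}, we bound the success probability for message $m$ by
\begin{equation}\label{eq:per-message}
\E_x\Tr\{A_{m,x}\Phi_m(\tau_x)\}\le\Tr\{\overline A_m\Phi_m(\pi)\}+g_m+\frac{2M\eta}b.
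\end{equation}
The first term on the right is the probability of reporting $m$ on the input $\pi$. These terms therefore sum to at most one.

\emph{The large terms.} Fix $m$, and let $\Pi$ be the orthogonal projection onto the span of the large $G_i$ in \eqref{eq:kraus}. Let $C_x$ be the matrix with entries $\langle G_i,G_j(P_x-bI)\rangle$ for large $i,j$. By \eqref{eq:moment}, each entry has second moment at most $d^{-3}\|G_i^\dagger G_j\|_2^2\le1/(d^2\delta)$. There are at most $\delta^{-2}$ entries, so
\begin{equation}
\E_x\|C_x\|_\infty\le(d^2\delta^3)^{-1/2}=\eta^2.
\end{equation}
The map $\mathsf P_x:J\mapsto JP_x$ is an orthogonal projection, and its compression to the range of $\Pi$ has the matrix $bI+C_x$. Thus $\Pi\mathsf P_x$ and $\Pi(1-\mathsf P_x)$ have squared operator norms at most $b+\|C_x\|_\infty$ and $1-b+\|C_x\|_\infty$, respectively. It follows that, for every $J$,
\begin{equation}\label{eq:angle}
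\|\Pi J\|\le\sqrt b\,\|JP_x\|+\sqrt{1-b}\,\|J(I-P_x)\|+2\|C_x\|_\infty^{1/2}\|J\|.
\end{equation}
Let $J_{x,l}$ be Kraus operators of $\cN_{m,x}\circ\Gamma_m$. Then $\sum_l\|J_{x,l}\|^2\le1$ for each $x$, and
\begin{align}
\E_x\sum_l\|\Pi J_{x,l}\|^2&=\sum_{i\text{ large}}\omega_i=\kappa_{m+1}^2,\\
\E_x\sum_l\|J_{x,l}P_x\|^2&=b\,\E_x\Tr\{(I-A_{m,x})\Gamma_m(\tau_x)\}=b(\kappa_m^2-g_m),\\
\E_x\sum_l\|J_{x,l}(I-P_x)\|^2&\le\frac1d\,\E_x\Tr\{\Gamma_m(I-P_x)\}=(1-b)\kappa_m^2.
\end{align}
The first line holds because the operators $\sqrt{p(x)}J_{x,l}$ and $\sqrt{\omega_i}G_i$ give the same Choi operator. Minkowski's inequality applied to \eqref{eq:angle} now yields
\begin{equation}\label{eq:recursion}
\kappa_{m+1}\le b\sqrt{\kappa_m^2-g_m}+(1-b)\kappa_m+2\eta.
\end{equation}

\emph{Summation.} Let $v_m\equiv\kappa_m-\sqrt{\kappa_m^2-g_m}\in[0,1]$ and $V\equiv\sum_mv_m$. Then $g_m=2\kappa_mv_m-v_m^2$, and \eqref{eq:recursion} gives $\kappa_m\le1-b\sum_{j<m}v_j+2M\eta$. Since $\sum_mv_m^2\ge V^2/M$,
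\begin{align}
\sum_mg_m&\le2V-bV^2-(1-b)\sum_mv_m^2+4M^2\eta\\
&\le2V-\frac{1+(M-1)b}MV^2+4M^2\eta\ \le\ \frac M{1+(M-1)b}+4M^2\eta.
\end{align}
Averaging \eqref{eq:per-message} over $m$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:optimal}
For all $0\le\varepsilon'<\varepsilon<1$ and $\gamma>0$, there are a channel $W$ and an input distribution $p$ such that
\begin{equation}\label{eq:optimal}
\Cseq^\varepsilon(W,p)<D_H^{\varepsilon'}(\rho_{XB}\|\rho_X\otimes\rho_B)-\log_2\frac{1-\varepsilon}{(1-\varepsilon')(\varepsilon-\varepsilon')}+\gamma.
\end{equation}
\end{corollary}

\begin{proof}
First, $\Pseq(M)$ is non-increasing in $M$. To see this, take a decoder for $M+1$ messages and delete the position $j$ with the smallest success probability. If $j\le M$, also replace $\cN_{j+1,x}$ by $\cN_{j+1,x}\circ\bN_j$. No remaining message becomes less likely to be decoded correctly.

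Now use the channel \eqref{eq:channel} with $a=1-\varepsilon'$, and put $\theta\equiv(\varepsilon-\varepsilon')/(1-\varepsilon)$. By \eqref{eq:beta-ab}, the right side of \eqref{eq:optimal} is $\log_2(2^\gamma\theta/b)$. Let $M\equiv\lceil2^\gamma\theta/b\rceil$. As $b\to0$, the sum of the first two terms of \eqref{eq:converse} tends to
\begin{equation}
\frac a{1+2^\gamma\theta}<\frac a{1+\theta}=1-\varepsilon.
\end{equation}
Choosing a small rational $b$ and then a large $d$ gives $\Pseq(M)<1-\varepsilon$. Hence at most $M-1<2^\gamma\theta/b$ messages are achievable.
\end{proof}

\begin{remark}
When all the operators commute, measuring the tests unchanged gives average error at most $\varepsilon'+\frac12(M-1)\beta_{\varepsilon'}$. This is the dependence-testing bound of \citet{PPV10}. In general, \eqref{eq:union-one} gives the same bound with $1$ in place of $\frac12$. Theorem~\ref{thm:converse}, with $a=1$, $(M-1)b$ small, and $M$ and then $d$ large, shows that no smaller coefficient is valid for sequential decoders. In this bound, therefore, non-commutativity costs exactly a factor of two.
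\end{remark}

\section{Decoders with unlimited memory}\label{sec:causal}

The preceding converse concerns special channels. We close with converses that hold for every channel and for a larger class of decoders. Call a decoder \emph{causal} if its operators $\Lambda_m\ge0$ satisfy $\sum_m\Lambda_m\le I$ and each $\Lambda_m$ depends only on $x_1,\ldots,x_m$. A sequential decoder with a memory of any size is causal. Let $\Pcau(M)$ be the best average success probability of a causal decoder. Define also
\begin{equation}
\Delta(N)\equiv\min_{0\le Q\le I}\big[\Tr\{(I-Q)\rho_{XB}\}+N\Tr\{Q(\rho_X\otimes\rho_B)\}\big].
\end{equation}
The number $\Delta(M-1)$ is the error bound that \citet[Theorem~1]{Cheng23} proved for the pretty-good measurement.

\begin{theorem}\label{thm:causal}
For every channel $W$, input distribution $p$, and $M\ge2$,
\begin{equation}\label{eq:four}
\tfrac14\,\Delta(M-1)\le1-\Pcau(M)\le1-\Pseq(M)\le\Delta(M-1).
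\end{equation}
Moreover, for every $M\ge1$,
\begin{equation}\label{eq:one-bit}
\Pseq(M)\ge\Pcau(2M).
\end{equation}
\end{theorem}

\begin{proof}
The last inequality in \eqref{eq:four} follows from \eqref{eq:union-one}, and the middle one holds by definition.

Given a causal decoder, let $T_{m,x}$ be the average of $\Lambda_m$ with $x_m=x$ held fixed. For $j<m$, the operator $\Lambda_j$ does not depend on $x_m$. Averaging $\sum_{j\le m}\Lambda_j\le I$ thus gives
\begin{equation}\label{eq:causal}
T_{m,x}+\sum_{j<m}\overline T_j\le I.
\end{equation}
Put $\alpha_m\equiv1-\E_x\Tr\{T_{m,x}\rho_x\}$ and $\beta_m\equiv\Tr\{\overline T_m\rho_B\}$. Then $\alpha_m\ge\sum_{j<m}\beta_j$ by \eqref{eq:causal}, and $\alpha_m+M\beta_m\ge\Delta(M-1)$ by \eqref{eq:blocks}. The weights $w_m\equiv(1-1/M)^{M-m}$ satisfy $\sum_{m>j}w_m=M(1-w_j)$. Therefore
\begin{align}
\sum_m\alpha_m&\ge\sum_m(1-w_m)\alpha_m+\sum_mw_m\sum_{j<m}\beta_j\\
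&=\sum_m(1-w_m)(\alpha_m+M\beta_m)\ \ge\ M\left(1-\frac1M\right)^M\Delta(M-1).
\end{align}
Since $(1-1/M)^M\ge1/4$ for $M\ge2$, this proves \eqref{eq:four}.

For \eqref{eq:one-bit}, start from a causal decoder for $2M$ messages and put $S_{m,x}\equiv\frac12(T_{2m-1,x}+T_{2m,x})$ for $m\le M$. By \eqref{eq:causal},
\begin{equation}\label{eq:paired}
0\le S_{m,x}\le I-2\sum_{j<m}\overline S_j.
\end{equation}
We construct tests $A_{m,x}$, together with operators $K_1\equiv I$ and $K_{m+1}\equiv(I-\overline A_m)K_m$, such that
\begin{equation}\label{eq:invariant}
K_m^\dagger K_m\ge I-2\sum_{j<m}\overline S_j,\qquad K_m^\dagger A_{m,x}K_m=S_{m,x}.
\end{equation}
The first relation is trivial for $m=1$. If it holds at step $m$, then $0\le S_{m,x}\le K_m^\dagger K_m$ by \eqref{eq:paired}. With $K_m^+$ denoting the Moore--Penrose inverse, $A_{m,x}\equiv(K_m^+)^\dagger S_{m,x}K_m^+$ is then a test that satisfies the second relation. Finally, $(I-\overline A_m)^2\ge I-2\overline A_m$ gives $K_{m+1}^\dagger K_{m+1}\ge K_m^\dagger K_m-2\overline S_m$, which is the first relation at step $m+1$.

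Measure these tests with the instruments \eqref{eq:wilde-kraus}. Dropping the second Kraus operator and using \eqref{eq:jensen}, we have $\bN_j^\dagger(Y)\ge(I-\overline A_j)Y(I-\overline A_j)$ for all $Y\ge0$. Hence $F_{m,x}\ge K_m^\dagger A_{m,x}K_m=S_{m,x}$. The success probability of this sequential decoder is at least
\begin{equation}
\frac1M\sum_{m=1}^M\E_x\Tr\{S_{m,x}\rho_x\}=\frac1{2M}\sum_{m=1}^{2M}\E_x\Tr\{T_{m,x}\rho_x\},
\end{equation}
which is that of the causal decoder.
\end{proof}

\begin{remark}
The constants in \eqref{eq:four} do not depend on the channel. Along any sequence of channels, input distributions, and code sizes, the best random-coding error of a sequential decoder therefore has the same exponent as $\Delta(M-1)$, and the same subexponential factors up to a constant. Wherever a random-coding bound for unrestricted decoders, such as that of \citet{CL25}, falls below $\Delta(M-1)/4$, no causal decoder can match it.
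\end{remark}

\end{document}
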